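# Density Estimation as a Regression on Order Statistics: Convex Concentration of the Errors for Every Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** From the spacings of a univariate sample with density $f$, or from the ordered nearest-neighbour distances of a multivariate one, we build a response function $S_n=\sqrt f+b_n+\varepsilon_n$, with $b_n$ deterministic and $\varepsilon_n$ centred. We prove that every convex 1-Lipschitz functional of $S_n$ in $L^2$ is sub-Gaussian with variance proxy $O(1/n)$. This holds at finite $n$ and for every density, with a constant depending only on the dimension and the number of neighbours. The term $b_n$ always tends to zero in $L^2$. With spacings, it is $O(n^{-1/2})$ for log-concave densities. With at least $\beta+1$ neighbours, it is $O(n^{-\beta/d})$ for $\beta$-Hölder densities bounded below on $[0,1]^d$, and no response with such sub-Gaussian errors improves on this order. Up to $b_n$ and a constant factor in the noise level, Gaussian complexity bounds for arbitrary penalized least squares estimators become robust Hellinger bounds for density estimators. Up to $b_n$, ordinary validation selects smoothing parameters with leading constant one.

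*2020 Mathematics Subject Classification.* 62G07, 62G08, 62G30, 60E15.

*Key words and phrases.* Density estimation, nonparametric regression, spacings, nearest neighbours, convex concentration, Hellinger distance, P-splines.

## 1. Introduction and outline

Faugeras (2026) observes that a sample from a continuous distribution function $F$ satisfies the regression equation
$$\frac{i}{n+1}=F(X_{(i)})+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the errors have a known law. His aim is to make regression methods available for density estimation. The obstacle is that the errors are strongly correlated, with each other and with the design. In his experiments cross-validation undersmooths, and generalized least squares makes the fit worse. His theory covers the Nadaraya–Watson estimate of $F$, and leaves open guarantees for the density, robustness and the multivariate case.

Much of the finite-sample theory of regression uses only two properties of the noise: suprema of affine functionals have Gaussian-size expectations, and convex Lipschitz functionals concentrate. We ask whether order statistics yield a regression model with both properties, whatever the density.

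They do, provided that (1) is differenced and put on a square-root scale. Our main result is a concentration inequality of Talagrand's type for the resulting response, in every dimension. The density may vanish, be unbounded, have heavy tails or lack any smoothness. Regularity enters only through a deterministic term, whose optimal order we determine on Hölder classes of densities bounded below.

Section 2 defines the responses, states the concentration theorem and reviews related works. Section 3 studies the deterministic term. Section 4 treats penalized least squares, validation and P-splines, and Section 5 concludes. Appendix A states the general inequality behind the main theorem. Appendix B contains the proofs.

## 2. Density estimation as a regression problem

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and density $f$ on $D$, where $D=\mathbb R^d$ or $[0,1]^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(D)$, $|B|$ for the volume of a set $B$, and $h(f,g)=\|\sqrt f-\sqrt g\|$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$ and on the order $m$ introduced below.

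For the $k$-th order statistic $U_{(k)}$ of $n$ uniform variables, set
$$c_{n,k}:=\frac1{\mathrm E\,U_{(k)}^{-1/2}}=\frac{\Gamma(k)\Gamma(n+1/2)}{\Gamma(k-1/2)\Gamma(n+1)}\le\sqrt{\frac{k}{n+1}},$$
the inequality being Jensen's.

### 2.1. Basic regression framework

Let $D=\mathbb R$ and $n\ge2$. Differencing (1) suggests regarding the reciprocal of each spacing as a noisy multiple of $f$. We take its square root, and define the *spacing response*
$$S_n(x):=\frac{c_{n,2}}{\sqrt{X_{(i+1)}-X_{(i)}}},\qquad X_{(i)}\le x<X_{(i+1)}, \tag{2}$$
with $S_n=0$ outside $[X_{(1)},X_{(n)})$.

The normalization applies the "forced observability" idea of Faugeras (2026). If the two unbounded spacings are merged, the unknown probability of the spacing containing $x$ is distributed as $U_{(2)}$. We replace its inverse square root by its known mean.

### 2.2. The multivariate response

Fix an order $m\ge1$, and let $n\ge m+1$. As in Biau and Devroye (2015) and Faugeras (2026, Section A.2), order the distances from $x\in D$ to the sample as $R_1(x)\le\dots\le R_n(x)$. Let $B(x,r)$ be the closed ball intersected with $D$, and put $B=B(x,R_{m+1}(x))$. For $m=1$ and $D=\mathbb R^d$, the response is
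$$S_n(x)=2^dc_{n,2}\,|B|^{-1/2}\,\mathbf 1\{R_1(x)\le R_2(x)/2\}.$$

The general case uses two classical bias corrections. The first is the local polynomial kernel $K_{x,r}$. It vanishes outside $B(x,r/2)$, is a polynomial of degree less than $m$ on that set, and satisfies $\int K_{x,r}\pi=\pi(x)$ for all polynomials $\pi$ of degree less than $m$. The second is unbiased estimation, by U-statistics, of a polynomial approximation of the square root:
$$\rho(z):=z\sum_{j=0}^{m-1}\binom{-1/2}{j}(z-1)^j=\sum_{j=1}^m\rho_jz^j .$$
Note that $\rho(0)=0$, and $\rho(z)=\sqrt z+O(|z-1|^m)$ near $1$.

Let $K_1,\dots,K_m$ be the values of $|B|K_{x,R_{m+1}(x)}$ at the $m$ observations nearest to $x$. The *neighbour response of order $m$* is
$$S_n(x):=\frac{c_{n,m+1}}{\sqrt{|B|}}\sum_{j=1}^m\rho_j\binom mj^{-1}\sum_{i_1<\dots<i_j}K_{i_1}\cdots K_{i_j}. \tag{3}$$
We set $S_n(x)=0$ on the null set where $R_m(x)=R_{m+1}(x)$. Neither response involves a bandwidth.

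### 2.3. Main result and discussion

With $b_n=b_n(f):=\mathrm ES_n-\sqrt f$ and $\varepsilon_n:=S_n-\mathrm ES_n$, we obtain the regression model
$$S_n=\sqrt f+b_n+\varepsilon_n. \tag{4}$$
Let $W$ be Gaussian white noise, that is, the centred Gaussian process on $L^2(D)$ with covariance $\mathrm EW(u)W(v)=\langle u,v\rangle$.

**Theorem 2.1.** *Let $S_n$ be given by (2) or (3). There is a constant $\sigma=\sigma(d,m)$, absolute in the case of (2), such that the following hold for every density $f$.*

*i) For every convex 1-Lipschitz $\Phi:L^2(D)\to\mathbb R$ and every $t\in\mathbb R$,*
$$\log\mathrm E\exp\{t(\Phi(S_n)-\mathrm E\Phi(S_n))\}\le\frac{\sigma^2t^2}{2n}. \tag{5}$$
*In particular,*
$$\log \mathrm E\exp\langle v,\varepsilon_n\rangle\le\frac{\sigma^2\|v\|^2}{2n},\qquad v\in L^2(D). \tag{6}$$

*ii) Let $\tau=c_0\sigma/\sqrt n$, where $c_0$ is a universal constant. For all sequences $v_j\in L^2(D)$ and $a_j\in\mathbb R$,*
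$$\mathrm E\sup_j\{\langle v_j,\varepsilon_n\rangle+a_j\}\le\mathrm E\sup_j\{\tau W(v_j)+a_j\}.$$

*iii) One has $\|S_n\|\le C$. Replacing $\nu$ observations by arbitrary points of $D$ moves $S_n$ by at most $C\sqrt{\nu/n}$ in $L^2(D)$, repeated points being counted once.*

Three features deserve comment.

1. One observation can move $S_n$ by order $n^{-1/2}$. The bounded differences inequality therefore gives fluctuations of order one, and (5) improves its variance bound by a factor $n$.
2. The errors in (1) are small, but accumulate like a Brownian bridge. Those in (4) need not be small in norm, but their variance is at most $\sigma^2/n$ in every direction, as for white noise.
3. For a linear smoother $A$ of norm at most one, the loss $\|AS_n-\sqrt f\|$ is within $\sigma\sqrt{2t/n}$ of its mean, with probability at least $1-2e^{-t}$. This is a Hellinger counterpart of the distribution-free $L^1$ stability of kernel estimates (Devroye, 1988).

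### 2.4. Related works

- *Root transforms.* Square roots of spacings were used to estimate wavelet coefficients of $\sqrt f$ by Penev and Dechevsky (1997). Aya-Moreno, Geenens and Penev (2018) extended the method to nearest-neighbour volumes. These are the closest constructions to ours, and their analysis is asymptotic, under regularity assumptions. Brown et al. (2010) regress on square roots of bin counts, for densities bounded below. Related parametric criteria appear in Beran (1977) and Ghosh and Jammalamadaka (2001).

- *Asymptotic equivalence.* Nussbaum (1996) and Brown et al. (2004) relate density estimation to white noise, for smoothness above $1/2$ and densities bounded below. Equivalence can fail without either condition (Brown and Zhang, 1998; Ray and Schmidt-Hieber, 2019). Theorem 2.1 is a one-sided comparison that loses constants, but it needs neither condition.

- *Synthetic responses.* Bos and Schmidt-Hieber (2024) regress on an undersmoothed kernel estimate. For $\beta$-Hölder densities and uniformly bounded classes with sup-norm covering number $\mathcal N$, their weighted $L^2$ oracle inequality contains the terms $n^{-1}\log^2(n)\log(n\vee\mathcal N)$ and $(\log n/n)^{2\beta/d}$. They argue informally that a smaller bandwidth cannot remove the second term.

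- *Robust Hellinger estimation.* Birgé (2006) and Baraud, Birgé and Sart (2017) obtain very general oracle inequalities, with no term like $b_n$, by comparing candidates in pairs. Compton and Li (2026) develop a minimum-distance approach. Here one model-free response is computed, and then fitted by least squares.

- *Concentration.* For vectors with independent bounded coordinates, convex concentration is due to Talagrand (1995). The passage from (6) to part ii) is the comparison theorem of van Handel (2025), which builds on work of Talagrand and Liu. Our contribution is (5). We know of no earlier distribution-free version, even of (6), for spacing or nearest-neighbour estimates.

## 3. The deterministic term

### 3.1. Arbitrary densities

**Proposition 3.1.** *For either response and all densities $f,g$,*
$$\|b_n(f)-b_n(g)\|\le C\,h(f,g).$$
*Moreover, $\|b_n(f)\|\to0$ for every density $f$.*

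Every bound on $\|b_n\|$ below thus extends to Hellinger neighbourhoods.

### 3.2. The univariate case

Call a density $g$ on an interval, with distribution function $G$, *$\theta$-regular* if it is positive on the interior and satisfies there
$$|\log g(y)-\log g(x)|\le\theta\,|\operatorname{logit}G(y)-\operatorname{logit}G(x)|,$$
where $\operatorname{logit}u=\log(u/(1-u))$. This is the integrated form of the condition $G(1-G)|g'|/g^2\le\theta$ of Csörgő and Révész (1978). It allows poles, zeros at the endpoints and heavy tails, as in the beta, gamma and Student families.

**Theorem 3.2.** *Let $S_n$ be the spacing response.*

*i) Assume that $\mathbb R$ splits into $\ell$ intervals, on each of which $f$ is zero or proportional to a $\theta$-regular density. Then*
$$\|b_n\|^2\le(4+28\theta^2)\,\ell/n.$$
*In particular, $\|b_n\|^2\le32/n$ for every log-concave density.*

*ii) For every density $f$, and every $s\in L^2(\mathbb R)$ which is piecewise polynomial of degree at most $p$ with $\ell$ pieces,*
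$$\|b_n\|^2\le C\|\sqrt f-s\|^2+C(p+1)^5\ell/n.$$

### 3.3. Smooth densities and optimality

**Theorem 3.3.** *Let $S_n$ be the neighbour response of order $m$. Let $0<\beta\le m$, $f(x)>0$, and let $r\le\operatorname{diam}D$ be a positive number. Assume*

*i) $|f(y)-f(x)|\le\frac12f(x)(|y-x|/r)^{\beta\wedge1}$ on $B(x,r)$;*

*ii) $|f(y)-\pi(y)|\le f(x)(|y-x|/r)^\beta$ on $B(x,r)$, for a polynomial $\pi$ of degree less than $m$;*

*iii) $N:=nf(x)r^d\ge1$.*

*Then $|b_n(x)|\le C\sqrt{f(x)}\,N^{-\beta/d}$.*

For $\beta,L>0$ and $0<a<1$, let $\mathcal H(\beta,L,a)$ be the class of densities $f\ge a$ on $D=[0,1]^d$ such that, for all $x,y$,
$$|f(y)-f(x)|\le L|y-x|^{\beta\wedge1},\qquad |f(y)-\pi_x(y)|\le L|y-x|^\beta,$$
for some polynomials $\pi_x$ of degree less than $\beta$.

**Theorem 3.4.** *i) If $m\ge\beta$, the neighbour response satisfies*
$$\sup_{f\in\mathcal H(\beta,L,a)}\|b_n(f)\|_\infty\le C_1n^{-\beta/d},\qquad C_1=C_1(d,m,\beta,L,a).$$

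*ii) Let $\sigma>0$ be arbitrary. Let $T$ be any integrable $L^2(D)$-valued statistic, possibly randomized, such that $T-\mathrm E_fT$ satisfies (6) for all $f\in\mathcal H(\beta,L,a)$. Then*
$$\sup_{f\in\mathcal H(\beta,L,a)}\|\mathrm E_fT-\sqrt f\|\ge c_1n^{-\beta/d},\qquad c_1=c_1(d,\beta,L,a,\sigma)>0.$$

On these classes, $n^{-\beta/d}$ is therefore the exact price of a regression representation with sub-Gaussian errors. It is $o(n^{-1/2})$ precisely when $\beta>d/2$, which for $d=1$ is the threshold of asymptotic equivalence. For every $\beta>0$, however, it is negligible compared with the estimation rate $n^{-\beta/(2\beta+d)}$.

## 4. Regression estimates of the density

A fit $\hat s$ in model (4) yields the density $\hat f=\hat s^2/\|\hat s\|^2$, chosen arbitrarily if $\hat s=0$. The triangle inequality gives
$$h(\hat f,f)\le2\|\hat s-\sqrt f\|. \tag{7}$$

### 4.1. Penalized least squares

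Let $\mathcal S$ be any subset of $L^2(D)$, and let $\operatorname{pen}:\mathcal S\to[0,\infty)$. For $s_0\in\mathcal S$ and $\tau$ as in Theorem 2.1, define
$$\mathcal G(s_0):=\mathrm E\sup_{s\in\mathcal S}\Big\{2\tau W(s-s_0)-\tfrac12\|s-s_0\|^2+\operatorname{pen}(s_0)-\operatorname{pen}(s)\Big\},$$
understood as the supremum of the corresponding expectations over finite subsets. This is the usual complexity governing penalized least squares in Gaussian regression. See Massart (2007), and Liang, Rakhlin and Sridharan (2015) for the offset formulation.

**Theorem 4.1.** *Let $f$ be any density. Assume*

*i) $\tilde S_n$ is the response (2) or (3), computed after at most $\nu\ge0$ observations have been replaced, possibly in a data-dependent way;*

*ii) the estimator $\hat s$ minimizes $\|\tilde S_n-s\|^2+\operatorname{pen}(s)$ over $\mathcal S$, to within $1/n$.*

*Then, for each $s_0\in\mathcal S$ and $t>0$, with probability at least $1-e^{-t}$,*
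$$h^2(\hat f,f)\le C\Big\{\|\sqrt f-s_0\|^2+\mathcal G(s_0)+\|b_n\|^2+\frac{1+\nu+t}{n}\Big\}.$$

No boundedness, convexity or bracketing condition is placed on $\mathcal S$. Without a penalty, $\mathcal G(s_0)=2\tau^2p$ for a linear space of dimension $p$, and $\mathcal G(s_0)\le4\tau^2\log\mathcal N$ for a class of $\mathcal N$ functions. In the latter case, for $f\in\mathcal H(\beta,L,a)$, $m\ge\beta$ and $\nu=0$, the risk is bounded by a multiple of the approximation error plus
$$\frac{1+\log\mathcal N}{n}+n^{-2\beta/d}.$$
Both terms are free of the factors $\log n$ recalled in Section 2.4, although the loss is different and we assume $f\ge a$. Resistance to outliers comes from the response itself, so no robust loss is needed.

### 4.2. Selection of the smoothing parameter

Let $S_n'$ be the response of a second, independent sample of size $n$. Given arbitrary fits $\hat s_1,\dots,\hat s_M\in L^2(D)$ from the first sample, let $\hat\jmath$ minimize the validation error $\|S'_n-\hat s_j\|$.

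**Proposition 4.2.** *For every density $f$ and $t>0$, with probability at least $1-e^{-t}$,*
$$\|\hat s_{\hat\jmath}-\sqrt f\|\le\min_j\|\hat s_j-\sqrt f\|+2\|b_n\|+2\sigma\sqrt{2(t+\log M)/n}.$$

The rule does not require knowledge of $\sigma$. We apply it to P-splines (Eilers and Marx, 1996). These minimize $\|S_n-s\|^2+\lambda|\mathbf D\boldsymbol\alpha|^2$ over splines $s$ with given knots and coefficients $\boldsymbol\alpha$, where $\mathbf D$ is a difference matrix. The fit is $AS_n$, with $A$ self-adjoint, of finite rank, and $0\le A\le I$.

**Corollary 4.3.** *Let $\hat s_j=A_jS_n$ be P-spline fits to the spacing response, for $M$ deterministic choices of knots and $\lambda$. For every density $f$ on $\mathbb R$,*
$$\big(\mathrm E\|\hat s_{\hat\jmath}-\sqrt f\|^2\big)^{1/2}\le\min_j\Big(\|A_j\sqrt f-\sqrt f\|^2+\frac{\sigma^2}{n}\operatorname{tr}A_j^2\Big)^{1/2}+3\|b_n\|+2\sigma\sqrt{\frac{2(1+\log M)}n}.$$

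The first term is exactly the best root risk of these smoothers in Gaussian white noise of level $\sigma/\sqrt n$. For log-concave densities, including the Gaussian example of Faugeras (2026), the other terms are $O(\sqrt{(1+\log M)/n})$.

## 5. Conclusion

Order statistics turn density estimation into a regression problem whose errors satisfy convex concentration and Gaussian domination, for every density and in every dimension. The cost is the term $b_n$, whose order cannot be improved on Hölder classes bounded below.

The comparison concerns orders of magnitude. Our value of $\sigma$ is large and grows with $d$ and $m$, so it should not be used to calibrate penalties in practice. The best possible $\sigma$ remains open. We also do not determine the optimal order of $b_n$ for smooth multivariate densities with zeros.

## Appendix A. A concentration inequality for local fields

Suppose that to each finite set $\xi\subset D$ and each $x\in D$ are attached a set $B_\xi(x)\subset D$ and a real number $s_\xi(x)$, jointly measurably. Write $\xi+y=\xi\cup\{y\}$, and let
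$$A_\xi(z):=\{x\in D:z\in B_\xi(x)\}$$
be the region of influence of $z$. We call $s$ a *local field* with parameters $k,\kappa,\gamma\ge1$ if the following hold for all finite $\xi,\zeta$ and all $y,z\in D$.

- **(L1)** If $\zeta\cap B_\xi(x)=\xi\cap B_\xi(x)$, then $B_\zeta(x)=B_\xi(x)$ and $s_\zeta(x)=s_\xi(x)$. Also, $B_{\xi+y}(x)\subset B_\xi(x)$.
- **(L2)** For almost every $x$, $B_\xi(x)$ contains at most $k$ points of $\xi$, and $s_\xi(x)=0$ if it contains none.
- **(L3)** $\int_{A_\xi(z)}s_\xi^2\le\kappa$.
- **(L4)** For every finite measure $H$ on $D$ and $\eta>0$, $H\{x\in A_\xi(z):H(B_\xi(x))\le\eta\}\le\gamma\eta$.

**Theorem A.1.** *Let $s$ be a local field, and let $X=\{X_1,\dots,X_n\}$ be an i.i.d. sample from any density. For every convex $\Lambda$-Lipschitz $\Phi:L^2(D)\to\mathbb R$,*
$$\log\mathrm E\exp\{\pm(\Phi(s_X)-\mathrm E\Phi(s_X))\}\le\kappa\,(350\cdot3^k+16\sqrt\gamma)\,\Lambda^2 .$$

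**Lemma A.2.** *Both responses have the form $S_n=c_{n,k}s_X$ for a local field $s$. For (2), $k=\kappa=\gamma=2$. For (3), $k=m+1$, and $\kappa,\gamma$ depend only on $d,m$.*

The main difficulty in Theorem A.1 is that the gradient of $\Phi$ may concentrate on the largest gap in the sample, whose probability is of order $\log n/n$. A direct Efron–Stein argument then loses a logarithm. We instead reveal the observations one at a time, as in Marton (1996). A large gap is unlikely to survive the observations still to come, so it contributes only during the last few steps. We quantify this by a thinning argument in the spirit of Clarkson and Shor (1989). A preliminary truncation makes that argument valid under exponential tilting.

## Appendix B. Proofs

### Proof of Theorem A.1

By (L1), $A_\xi(y)=A_{\xi+y}(y)$, and neither $B_\xi(x)$ nor $s_\xi(x)$ is affected by the addition of $y$ when $x$ lies outside this set. By (L2) and (L3), $\|s_X\|^2\le n\kappa$.

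The function $\Phi$ is a countable supremum of affine functions with slopes of norm at most $\Lambda$. By dominated convergence, we may assume that it is a finite maximum,
$$\Phi(g)=\max_j\{\langle v_j,g\rangle+a_j\},\qquad\|v_j\|\le\Lambda.$$

*Step 1: truncation.* Put $H_j(dx)=v_j(x)^2dx$ and $\eta=1/(64\kappa\gamma)$. Define
$$s^j_\xi(x)=s_\xi(x)\mathbf 1\{H_j(B_\xi(x))\le\eta\},\qquad Z(\xi)=\max_j\{\langle v_j,s^j_\xi\rangle+a_j\}.$$
By Fubini's theorem and (L3),
$$\|s_\xi-s_\xi^j\|^2\le\frac1\eta\int s_\xi(x)^2H_j(B_\xi(x))\,dx=\frac1\eta\int\Big(\int_{A_\xi(z)}s_\xi^2\Big)H_j(dz)\le\frac{\kappa\Lambda^2}\eta .$$
Hence
$$|Z(\xi)-\Phi(s_\xi)|\le8\kappa\sqrt\gamma\,\Lambda^2. \tag{8}$$

The functions $s^j_\xi$ and $s^j_{\xi+y}$ agree outside $A_\xi(y)=A_{\xi+y}(y)$. By Cauchy–Schwarz, (L3) and (L4), the integral of either against $v_j$ over this set is at most $\sqrt{\kappa\gamma\eta}=1/8$ in absolute value. Adding or removing a point thus changes $Z$ by at most $1/4$, and replacing one changes it by at most $1/2$.

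*Step 2: tilting.* For $|t|\le1$, let $Q$ have density proportional to $e^{tZ(X)}$ with respect to $P^{\otimes n}$. Changing one coordinate changes this density, and each of its marginals, by a factor at most $e^{1/2}<2$. Therefore:

> $(*)$ Under $Q$, the conditional density with respect to $P$ of any coordinate, given any set of other coordinates, lies in $[1/2,2]$.

Write $\mathrm E_i=\mathrm E_Q[\,\cdot\mid X_1,\dots,X_i]$. Let $q_i$ be the conditional density of $X_i$ given its predecessors, and set
$$\Delta_i(y)=Z(X)-Z\big((X\setminus\{X_i\})+y\big).$$
The definition of $Q$ gives
$$q_i(y)-q_i(X_i)=q_i(X_i)\,\mathrm E_i\big[e^{-t\Delta_i(y)}-1\big].$$
If $t>0$, the negative part of this quantity is at most $2|t|q_i(X_i)\mathrm E_i[\Delta_i(y)_+]$. If $t<0$, its positive part obeys the same bound, because $|\Delta_i|\le1/2$. For either sign,
$$\int q_i\log q_i\,dP\le\operatorname{Var}_P(q_i)=\iint\big(q_i(y)-q_i(y')\big)_\pm^2\,P(dy)P(dy').$$
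The chain rule for relative entropy and the bound $q_i^2\le2q_i$ now yield
$$\mathrm{KL}(Q\,\|\,P^{\otimes n})\le8t^2\sum_{i=1}^n\int\mathrm E_Q\Big[\big(\mathrm E_i[\Delta_i(y)_+]\big)^2\Big]P(dy). \tag{9}$$

Let $j$ be the first index attaining the maximum in $Z(X)$, and put $v=v_j$, $H=H_j$. Both depend on $X$. To bound $\Delta_i(y)$ from above, keep this index, add $y$, and then remove $X_i$. Since $A_{X+y}(X_i)\subset A_X(X_i)$, we get
$$\Delta_i(y)_+\le G(y)+2\sqrt{\kappa H(A_X(X_i))},\qquad G(y):=\int_{A_X(y)}|v|\,(|s_X|+|s_{X+y}|). \tag{10}$$
By (L2),
$$\sum_iH(A_X(X_i))\le k\Lambda^2. \tag{11}$$

*Step 3: thinning.* Fix $i$ and $y$. Set $p(x)=P(B_X(x))$, $w_i(x)=e^{(n-i)p(x)/4}$, and
$$\varphi_\xi(x)=\mathbf 1\{y\in B_\xi(x)\}\,(|s_\xi(x)|+|s_{\xi+y}(x)|)^2 .$$
By (L3), $\int\varphi_\xi\le4\kappa$ for every $\xi$. We claim that
$$\mathrm E_i\int\varphi_Xw_i\le4\kappa3^k. \tag{12}$$

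Choose $J\subset\{i+1,\dots,n\}$ by fair coin tosses independent of $X$, and let $\zeta=\{X_l:l\notin J\}$. Let $E_x$ be the event that no $X_l$ with $l\in J$ belongs to $B_X(x)$. On $E_x$, (L1) gives $B_\zeta(x)=B_X(x)$. It also gives $\varphi_\zeta(x)=\varphi_X(x)$, since $B_{X+y}(x)\subset B_X(x)$.

Condition on $J$ and $(X_l)_{l\notin J}$, and reveal the other coordinates successively. By $(*)$, they all avoid $B_\zeta(x)$ with probability at most $\exp\{-\#J\,P(B_\zeta(x))/2\}$. Consequently,
$$\mathrm E_i\big[\varphi_X(x)\,e^{\#J\,p(x)/2}\,\mathbf 1_{E_x}\big]\le\mathrm E_i\,\varphi_\zeta(x).$$

Now condition on $X$ instead. For almost every $x$, the number $\ell$ of the last $n-i$ observations lying in $B_X(x)$ is at most $k$. Averaging over $J$,
$$\mathrm E\big[e^{\#J\,p(x)/2}\mathbf 1_{E_x}\mid X\big]=2^{-\ell}\Big(\frac{1+e^{p(x)/2}}2\Big)^{n-i-\ell}\ge(2e^{1/4})^{-k}w_i(x)\ge3^{-k}w_i(x).$$
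Combining the last two displays and integrating in $x$ proves (12).

*Step 4: summation.* By conditional Cauchy–Schwarz and (12),
$$(\mathrm E_iG(y))^2\le4\kappa3^k\;\mathrm E_i\int_{A_X(y)}\frac{v^2}{w_i}.$$
For each realization of $X$,
$$\sum_{i=1}^n\int\Big(\int_{A_X(y)}\frac{v^2}{w_i}\Big)P(dy)=\int v(x)^2\,p(x)\sum_{i=1}^ne^{-(n-i)p(x)/4}\,dx\le5\Lambda^2,$$
because $p/(1-e^{-p/4})\le5$ on $(0,1]$. With (9)–(11), this gives
$$\mathrm{KL}(Q\,\|\,P^{\otimes n})\le8t^2(40\kappa3^k+8\kappa k)\Lambda^2\le350\,\kappa3^k\Lambda^2t^2 .$$

We finish with Herbst's argument (see Ledoux, 2001). If $\psi(t)=\log\mathrm Ee^{t(Z-\mathrm EZ)}$, the left side equals $t^2(\psi(t)/t)'$, and $\psi(t)/t\to0$ as $t\to0$. Integration gives $\psi(\pm1)\le350\kappa3^k\Lambda^2$. Together with (8), this proves the theorem. ∎

### Proof of Lemma A.2

For (2), let $a\le x<b$ be the points of $\xi\cup\{\pm\infty\}$ adjacent to $x$. Take $B_\xi(x)=[a,b]\cap\mathbb R$ and $s_\xi(x)=(b-a)^{-1/2}$. Each $A_\xi(z)$ consists of at most two spacings, and (L1)–(L4) follow.

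For (3), write $R=R_{m+1}$ and take $B_\xi(x)=B(x,R(x))$. If $\xi$ has at most $m$ points, take $B_\xi(x)=D$ and $s_\xi=0$, in which case (L3) and (L4) are trivial. Properties (L1) and (L2) are immediate.

For $r\le\operatorname{diam}D$, the set $B(x,r/2)$ contains a cube of side $r/(2\sqrt d)$. Equivalence of norms on polynomials gives, for $K=K_{x,r}$,
$$\|K\|_\infty^2\le Cr^{-d}\int K^2=Cr^{-d}K(x).$$
Thus
$$cr^d\le|B(x,r)|\le Cr^d,\qquad\|K_{x,r}\|_\infty\le Cr^{-d}. \tag{13}$$
As $\rho$ has no constant term,
$$s_\xi(x)^2\le C\,R(x)^{-d}\,\mathbf 1\{R_1(x)\le R(x)/2\}. \tag{14}$$

To prove (L3), write $x=z+tu\in A_\xi(z)$, with $t\ge0$ and $|u|=1$. Then $t\le R(x)$ and $|R(x)-R(z)|\le t$, so $R(x)\ge R(z)/2$. By (14), the region $t\le2R(z)$ contributes at most $C$.

For $t>2R(z)$, we have $R(x)\le3t/2$. Fix $u$. The open balls $O_t$ with centre $z+tu$ and radius $t$ increase with $t$. Each of those with $z+tu\in A_\xi(z)$ contains at most $m$ points of $\xi$, and hence so does their union. If $s_\xi(x)\ne0$, the point $y\in\xi$ nearest to $x$ satisfies $|y-x|\le3t/4$. It is therefore one of these at most $m$ points, and
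$$\tfrac47|y-z|\le t\le4|y-z|.$$
In polar coordinates, the ray contributes at most $C\int dt/t\le Cm\log7$, the integral running over these intervals. This proves (L3).

For (L4) we use the cone argument of Stone (1977). Cover $\mathbb R^d$ by $\gamma=\gamma(d)$ cones with apex $z$ and angular diameter at most $\pi/3$. Suppose that $x\in A_\xi(z)$ and $x'\in D$ lie in the same cone, with $|x'-z|\le|x-z|$. Then $|x'-x|\le|x-z|$, so $x'\in B_\xi(x)$. Within each cone, the set in (L4) is thus an increasing union of sets of $H$-measure at most $\eta$. ∎

### Proof of Theorem 2.1

For i), apply Theorem A.1 to $g\mapsto|t|\Phi(c_{n,k}g)$, and use $c_{n,k}^2\le k/n$.

For ii), we use van Handel (2025, Theorem 1.1). It states that if $Y$ is a centred vector in $\mathbb R^p$ with $\mathbb P(|\langle u,Y\rangle|>x)\le2e^{-x^2/2}$ for all unit vectors $u$ and $x\ge0$, then $\mathrm E\phi(Y)\le\mathrm E\phi(c_0G)$ for every convex $\phi$. Here $G$ is standard Gaussian and $c_0$ is universal. By (6), this applies to the coordinates of $\sqrt n\,\varepsilon_n/\sigma$ in any finite orthonormal system. This gives ii) for finite families, and monotone convergence gives the general case.

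For iii), $\|S_n\|^2\le c_{n,k}^2n\kappa\le k\kappa$. Let $X'$ be the modified sample. By (L1),
$$\bigcup_{y\in X\triangle X'}A_X(y)=\bigcup_{y\in X\triangle X'}A_{X'}(y),$$
and $s_X=s_{X'}$ outside this set. Since $X\triangle X'$ has at most $2\nu$ points, (L3) gives $\|s_X-s_{X'}\|\le2\sqrt{2\nu\kappa}$. ∎

### Proof of Proposition 3.1

Let $\delta=\mathrm E_fS_n-\mathrm E_gS_n$ and $h=h(f,g)$. By Cauchy–Schwarz and (6),
$$(1-h^2/2)^n\le\big(\mathrm E_fe^{\langle v,S_n\rangle}\,\mathrm E_ge^{-\langle v,S_n\rangle}\big)^{1/2}\le\exp\Big\{\frac{\langle v,\delta\rangle}2+\frac{\sigma^2\|v\|^2}{2n}\Big\}.$$
Taking $v=-n\delta/(2\sigma^2)$ gives $\|\delta\|^2\le-8\sigma^2\log(1-h^2/2)\le8\sigma^2h^2$ when $h\le1$. When $h>1$, use $\|S_n\|\le C$. The first assertion follows.

It now suffices to prove convergence for densities that are constant on each of finitely many cubes and zero elsewhere. For (2), this follows from Theorem 3.2 i). For (3), Theorem 3.3 gives $b_n(x)\to0$ at almost every $x$ with $f(x)>0$. The proofs of these two statements do not use the present proposition. Outside the support, $b_n(x)\to0$ by (14). Moreover, since $P(B)\le\|f\|_\infty|B|$ and $P(B)$ is distributed as $U_{(m+1)}$,
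$$\mathrm E|S_n(x)|\le Cc_{n,m+1}\mathrm E|B|^{-1/2}\le C\|f\|_\infty^{1/2}. \tag{15}$$
Finally, by (14), $S_n(x)=0$ when the distance from $x$ to the support exceeds the diameter of the support. Dominated convergence applies. ∎

### Proof of Theorem 3.2

Let $I_i=[X_{(i)},X_{(i+1)})$ for $1\le i<n$, and let $I_0$ be the rest of the line. Define the unobservable function
$$S^\circ=c_{n,2}\sum_{i=0}^{n-1}\sqrt{f/P(I_i)}\;\mathbf 1_{I_i}.$$
The probability of the cell containing a fixed $x$ is the length of the arc containing $F(x)$, when a circle of length one is cut at $n$ uniform points. It is distributed as $U_{(2)}$, so $\mathrm ES^\circ=\sqrt f$. Therefore
$$\|b_n\|^2\le\mathrm E\|S_n-S^\circ\|^2=c_{n,2}^2\Big(1+\mathrm E\sum_{i=1}^{n-1}\delta_i^2\Big), \tag{16}$$
where $\delta_i$ is the Hellinger distance between $P(\cdot\mid I_i)$ and the uniform law on $I_i$. If $\omega_i$ is the oscillation of $\log f$ on $I_i$, then $\delta_i\le\min(\sqrt2,e^{\omega_i/2}-1)\le\omega_i$.

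i) At most $\ell-1$ of the cells $I_1,\dots,I_{n-1}$ have endpoints in different pieces, and each contributes at most $2$ to the sum. Consider one piece, and condition on the number $N$ of observations in it. Their images under the conditional distribution function are uniform order statistics $V_1<\dots<V_N$. The variables
$$\log\frac{V_{i+1}}{V_i}\quad\text{and}\quad\log\frac{1-V_i}{1-V_{i+1}}$$
are exponential with means $1/i$ and $1/(N-i)$, and their sum is the logit increment. The expected contribution of the piece is thus at most $8\theta^2\sum_{i\ge1}i^{-2}\le14\theta^2$. The bound follows from (16).

If $g$ is log-concave and $g'(x)>0$, integrating the tangent bound for $\log g$ gives $G(x)\le g(x)^2/g'(x)$. The case $g'(x)<0$ is symmetric. As $\log g$ is locally Lipschitz inside the support, $g$ is 1-regular.

ii) The case $s=0$ follows from $\|S_n\|\le C$. Otherwise, split each nonzero piece of $s$ at the zeros of $s$ and $s'$. This leaves at most $(2p+1)\ell$ intervals in all. Suppose that $|s|$ is positive and nondecreasing on such an interval $(a,b)$, the other case being symmetric, and let $g\propto s^2$ be the conditional density. Markov's inequality for polynomials on $[a,x]$ gives $|g'(x)|/g(x)\le4p^2/(x-a)$, while $G(x)\le(x-a)g(x)$. So $g$ is $4p^2$-regular. Apply i) to $s^2/\|s\|^2$, then (7) and the first assertion of Proposition 3.1. ∎

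### Proof of Theorem 3.3

Write $R=R_{m+1}(x)$, $B=B(x,R)$ and $U=P(B)$. Then $U$ is distributed as $U_{(m+1)}$, so $\mathrm EU^\alpha\le Cn^{-\alpha}$ for $-1/2\le\alpha\le m$. Given $R$, the $m$ nearer observations, taken in random order, are i.i.d. with law $P(\cdot\mid B)$. Set
$$z=\frac{|B|f(x)}U,\qquad\tilde z=\frac{|B|}U\int K_{x,R}f .$$
The $j$-th U-statistic in (3) has conditional mean $\tilde z^j$, and $|\tilde z|\le C$ by (13). Since $c_{n,m+1}\mathrm E[|B|^{-1/2}\sqrt z]=\sqrt{f(x)}$,
$$b_n(x)=c_{n,m+1}\,\mathrm E\big[|B|^{-1/2}(\rho(\tilde z)-\sqrt z)\big]. \tag{17}$$

On $\{R\le r\}$, assumption i) gives $z\in[2/3,2]$ and $|z-1|\le(R/r)^{\beta\wedge1}$. Assumption ii), polynomial reproduction and (13) give $|\tilde z-z|\le C(R/r)^\beta$. As $m(\beta\wedge1)\ge\beta$,
$$|\rho(\tilde z)-\sqrt z|\le C|\tilde z-z|+C|z-1|^m\le C(R/r)^\beta .$$
On this event $|B|$ and $R^d$ are both comparable to $U/f(x)$. Its contribution to (17) is therefore at most
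$$Cn^{-1/2}\sqrt{f(x)}\,(f(x)r^d)^{-\beta/d}\,\mathrm EU^{\beta/d-1/2}\le C\sqrt{f(x)}\,N^{-\beta/d}.$$

On $\{R>r\}$, we have $|B|\ge cr^d$ and $nU\ge cN$. The integrand in (17) is then at most $Cr^{-d/2}$ in absolute value. By Markov's inequality, this event contributes at most
$$C(nr^d)^{-1/2}\,\mathbb P(nU\ge cN)\le C\sqrt{f(x)}\,N^{-m}\le C\sqrt{f(x)}\,N^{-\beta/d}.\qquad∎$$

### Proof of Theorem 3.4

In this proof, constants may also depend on $\beta,L,a$.

i) The densities in the class are uniformly bounded. Choose $r\le1$ with $Lr^{\beta\wedge1}\le a/2$. Theorem 3.3 applies at every $x$ once $nar^d\ge1$, and (15) covers the smaller values of $n$.

ii) Let $K\ge2$ be a constant to be chosen. Put $N=\lceil(Kn)^{1/d}\rceil$, and divide $D$ into $M=N^d$ equal cubes. Fix a smooth $\phi$ with compact support in $(0,1)^d$, such that $\int\phi=0$ and $\int\phi^2=1$. Its rescaled copies $e_j(x)=\sqrt M\phi(Nx-j)$ are orthonormal. For $\omega\in\{-1,1\}^M$, define
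$$\sqrt{f_\omega}=\sqrt{1-\alpha^2}+\frac\alpha{\sqrt M}\sum_j\omega_je_j,\qquad\alpha=c_2N^{-\beta}.$$
The derivatives of $f_\omega-1$ of order $l\le\lceil\beta\rceil$ are bounded by $C\alpha N^l$. For $c_2$ small, the right side above is thus positive, and Taylor's formula shows that $f_\omega\in\mathcal H(\beta,L,a)$. Each cube has probability $1/M$.

Draw $\omega$ uniformly, and let $w=\mathrm E[\omega\mid X_1,\dots,X_n]$. The posterior factorizes over the cubes. So $w_j$ is the hyperbolic tangent of half the log-likelihood ratio in cube $j$, and $|w_j|\le C\alpha n_j$, where $n_j$ is the number of observations in that cube. Since $\mathrm En_j^2\le2n/M$, we have $\mathrm E|w|^2\le C\alpha^2n$. Also, $w$ has at most $n$ nonzero coordinates.

Decompose the vector $Y=(\langle e_j,T\rangle)_j$ as
$$Y=\frac{\alpha}{\sqrt M}\,\omega+b(\omega)+\varepsilon,\qquad\mathrm E[\varepsilon\mid\omega]=0 .$$
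Here $|b(\omega)|\le b^*$, where $b^*$ is the supremum in the statement. As $T$ depends on $\omega$ only through the sample, $\mathrm E\langle\omega-w,Y\rangle=0$. Moreover,
$$\mathrm E\langle\omega-w,\omega\rangle=\mathrm E|\omega-w|^2=M-\mathrm E|w|^2\in[M/2,M].$$
It follows that
$$\alpha\sqrt M/2\le b^*\sqrt M+\mathrm E\langle w,\varepsilon\rangle. \tag{18}$$

By (6), $\mathrm E\exp\{n\varepsilon_j^2/(4\sigma^2)\}\le\sqrt2$. For every set $J$ of $n$ indices, convexity gives
$$\exp\Big\{\frac{|\varepsilon_J|^2}{4\sigma^2}\Big\}\le\frac1n\sum_{j=1}^M\exp\Big\{\frac{n\varepsilon_j^2}{4\sigma^2}\Big\}.$$
Hence $\mathrm E\max_J|\varepsilon_J|^2\le4\sigma^2\log(2M/n)$, and Cauchy–Schwarz yields
$$\mathrm E\langle w,\varepsilon\rangle\le C\alpha\sigma\sqrt{n\log(2M/n)}.$$
Since $M/n\ge K$, this is at most $\alpha\sqrt M/4$ for $K$ large enough, depending on $\sigma$. Then (18) gives $b^*\ge\alpha/4\ge c_1n^{-\beta/d}$. ∎

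### Proof of Theorem 4.1

Assume that $\mathcal G(s_0)<\infty$. By Theorem 2.1 iii),
$$\|\tilde S_n-\varepsilon_n-s_0\|\le\delta:=\|\sqrt f-s_0\|+\|b_n\|+C\sqrt{\nu/n}.$$
For $r\ge0$, define
$$\Psi_r(e)=\sup_{s\in\mathcal S,\ \|s-s_0\|\le r}\Big\{2\langle e,s-s_0\rangle-\tfrac12\|s-s_0\|^2+\operatorname{pen}(s_0)-\operatorname{pen}(s)\Big\}.$$
This function is convex and $2r$-Lipschitz. By separability the supremum may be taken over a countable set, so Theorem 2.1 ii) gives $\mathrm E\Psi_r(\varepsilon_n)\le\mathcal G(s_0)$.

Let $\hat r=\|\hat s-s_0\|$. Comparing the criterion at $\hat s$ and at $s_0$, and using $2\delta\hat r\le4\delta^2+\hat r^2/4$, we obtain
$$\hat r^2/4\le4\delta^2+1/n+\Psi_{\hat r}(\varepsilon_n).$$
Set
$$r_0^2=8\{4\delta^2+1/n+\mathcal G(s_0)\}+2^{13}\sigma^2(1+t)/n,\qquad r_j=2^jr_0.$$
If $r_{j-1}<\hat r\le r_j$ for some $j\ge1$, then $\Psi_{r_j}(\varepsilon_n)$ exceeds its mean by at least $r_j^2/32$. By (5), this has probability at most
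$$\exp\{-nr_j^2/(2^{13}\sigma^2)\}\le e^{-4^j(1+t)}.$$
Summing over $j$ gives $\mathbb P(\hat r>r_0)\le e^{-t}$. Conclude by the triangle inequality and (7). ∎

### Proof of Proposition 4.2

Condition on the first sample. Let $j$ attain the minimum in the statement, and write $S_n'=\mu+\varepsilon_n'$ with $\mu=\sqrt f+b_n$. Let $V$ be the maximum of $0$ and of the numbers $\langle\varepsilon'_n,\hat s_l-\hat s_j\rangle/\|\hat s_l-\hat s_j\|$, over $\hat s_l\ne\hat s_j$. By the definition of $\hat\jmath$,
$$\|\hat s_{\hat\jmath}-\mu\|^2-\|\hat s_j-\mu\|^2\le2\langle\varepsilon_n',\hat s_{\hat\jmath}-\hat s_j\rangle\le2V\big(\|\hat s_{\hat\jmath}-\mu\|+\|\hat s_j-\mu\|\big).$$
Thus
$$\|\hat s_{\hat\jmath}-\sqrt f\|\le\|\hat s_j-\sqrt f\|+2\|b_n\|+2V. \tag{19}$$
By (6) and a union bound, $\mathbb P\{V^2>2\sigma^2(t+\log M)/n\}\le e^{-t}$. ∎

### Proof of Corollary 4.3

The last tail bound gives $\mathrm EV^2\le2\sigma^2(1+\log M)/n$. By (6), $\mathrm E\langle v,\varepsilon_n\rangle^2\le\sigma^2\|v\|^2/n$, so
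$$\mathrm E\|A_j(\sqrt f+\varepsilon_n)-\sqrt f\|^2\le\|A_j\sqrt f-\sqrt f\|^2+\frac{\sigma^2}n\operatorname{tr}A_j^2 .$$
Since $\|A_jb_n\|\le\|b_n\|$, the result follows from (19) and Minkowski's inequality. ∎
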